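\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{asm}{Assumption}[section]
\newtheorem{dfn}{Definition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\BR}{\mathbb R}
\newcommand{\fO}{\mathcal O}
\newcommand{\fR}{\mathcal R}
\newcommand{\fT}{\mathcal T}
\newcommand{\eps}{\varepsilon}
\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\txi}{\tilde\xi}

\title{A Sampling Entropy Lower Bound for Span Methods\\ in Decentralized Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much randomness variance reduction needs in decentralized minimax optimization with $m$ agents and $n$ components per agent. Each component is $L$-smooth, and only the global average is $\mu$-strongly-convex-$\mu$-strongly-concave. Let $\kappa=L/\mu$ and $T=\kappa\log(1/\eps)$. We consider linear-span methods that may keep separate primal and dual memories and that choose their component indices non-adaptively. For $\kappa$, $mn$ and $1/\eps$ above universal constants, and in sufficiently high dimension, we prove that reaching relative accuracy $\eps$ requires
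\[
1+(\text{entropy of the indices})+(\text{expected number of passes over the data})=\Omega\big(T/\log(mnT)\big).
\]
Thus a method of this class with little entropy improves on deterministic extragradient by at most a logarithmic factor. The entropy threshold is tight up to that factor. For unconstrained problems, we give a method that uses $\fO(T)$ random bits in the whole network and $\fO((n+\kappa\sqrt{n/m})\log(1/\eps))$ expected gradient calls per agent.
\end{abstract}

\section{Introduction}

Decentralized minimax problems arise when the data of a robust or adversarial learning model are spread over a network. Luo and Ye~\cite{luo} proposed two methods for the strongly-convex-strongly-concave case. The randomized method MC-SVRE makes $\fO((n+\kappa\sqrt n)\log(1/\eps))$ stochastic first-order oracle (SFO) calls per agent. Removing its randomness gives MC-EG, which makes $\fO(n\kappa\log(1/\eps))$ calls. A notable feature of their analysis is that the components need not be convex-concave.

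We ask how far these results can be improved in the resource that separates the two methods. MC-SVRE draws a fresh index on every agent in every iteration. One might hope to keep its speed with a short shared seed, or with one shuffle of the data. We show that under the assumptions of~\cite{luo} this fails at high accuracy for all span methods with non-adaptive sampling. Write $N=mn$ and $T=\kappa\log(1/\eps)$.
\begin{itemize}
\item In high dimension, a method of this class with sampling entropy $H$ and $Q$ calls in total satisfies $1+H+\E Q/N=\Omega(T/\log(NT))$, even if communication is free (Theorem~\ref{thm:lower}). One random bit is therefore worth at most $\fO(\log(NT))$ iterations of MC-EG.
\item For unconstrained problems, $\fO(T)$ bits suffice for the best known SFO complexity (Theorem~\ref{thm:upper}). This number of bits does not depend on $m$ or $n$.
\item The obstruction comes from the missing assumption on the components. If they are all convex-concave and $N\ge1024\kappa^3$, then $\fO(\log(2\kappa)\log(1/\eps))$ bits suffice (Proposition~\ref{prop:cc}).
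\end{itemize}

Our hard instance records which components a method has used, and it amplifies this record until further progress is blocked. The main difficulty is to do this with saddle functions. A non-symmetric matrix can amplify a record in one direction only. A gradient field also acts backwards, and a method that separates $\nabla_x$ from $\nabla_y$ can use the backward action to erase the record. We build nonlinear components that carry the record in both directions. Their non-convexity cancels in the average.

\paragraph{Paper Organization}
Section~\ref{sec:setting} defines the problem and the class of methods. Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:lower} constructs the hard instance and states the lower bound. Section~\ref{sec:upper} gives the upper bounds, and Section~\ref{sec:conclusion} lists what remains open. The proofs are in the appendix.

\section{Problem Setting and Preliminaries}\label{sec:setting}

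We consider
\[
\min_{x\in\BR^{d_x}}\max_{y\in\BR^{d_y}} f(x,y)=\frac1m\sum_{i=1}^m f_i(x,y),\qquad f_i=\frac1n\sum_{j=1}^n f_{i,j},
\]
where agent $i$ of a connected network holds $f_{i,1},\dots,f_{i,n}$. We list all components as $\phi_1,\dots,\phi_N$. We write $z=[x;y]$, $g_j=[\nabla_x\phi_j;-\nabla_y\phi_j]$ and $g=\frac1N\sum_jg_j$.

\begin{asm}\label{asm:smooth}
The gradient of every $\phi_j$ is $L$-Lipschitz.
\end{asm}
\begin{asm}\label{asm:scsc}
The function $f(x,y)-\frac\mu2\Norm x^2+\frac\mu2\Norm y^2$ is convex in $x$ and concave in $y$.
\end{asm}

Under Assumption~\ref{asm:scsc}, the operator $g$ is $\mu$-strongly monotone and has a unique zero $z^*$. Methods start at the origin. An output $\hat z$ is \emph{$\eps$-accurate} if $\E\Norm{\hat z-z^*}^2\le\eps\Norm{z^*}^2$.

\begin{dfn}\label{dfn:method}
A \emph{span method with non-adaptive sampling} draws a finite random \emph{schedule} $S=(j_1,\dots,j_Q)$ of indices in $[N]$. The law $\pi$ of $S$ may depend on $m,n,L,\mu,\eps,\Norm{z^*}$ and the network. It does not depend on the dimension, or on the components in any other way. Starting from $X_0=\{0\}$ and $Y_0=\{0\}$, call $t$ picks $(x,y)\in X_{t-1}\times Y_{t-1}$ and sets
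\[
X_t=X_{t-1}+{\rm span}\{\nabla_x\phi_{j_t}(x,y)\},\qquad Y_t=Y_{t-1}+{\rm span}\{\nabla_y\phi_{j_t}(x,y)\}.
\]
The output lies in $X_Q\times Y_Q$. The \emph{sampling entropy} is $H=\E\log_2(1/\pi(S))$.
\end{dfn}

The query points may be chosen by any rule, with any amount of extra randomness. The memories of all agents are pooled, so communication is free. Both MC-SVRE and MC-EG belong to this class. A schedule generated from $R$ random bits has $H\le R$, and the average SFO complexity per agent is $\E Q/m$. Throughout, $c$ and $C$ denote positive universal constants whose values may change.

\section{Related Work}\label{sec:related}

Alacaoglu and Malitsky~\cite{am} solve finite-sum problems with $\fO((N+\kappa\sqrt N)\log(1/\eps))$ calls in total. Kovalev et al.~\cite{kovalev} give decentralized methods and lower bounds when each local operator is strongly monotone. Chen et al.~\cite{chen} give near-optimal decentralized bounds in terms of global smoothness parameters. Span models are standard in lower bounds for minimax problems~\cite{zhang,han,bez}, and our underlying bilinear chain is of the type used there.

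These lower bounds, and recent ones such as~\cite{peng,zhou}, do not measure the amount of randomness. Woodworth and Srebro~\cite{ws} separate deterministic from randomized finite-sum minimization, and Arjevani and Shamir~\cite{as} study oblivious methods. Shuffled extragradient methods are analyzed in~\cite{evl,chae}. The closest work on saving randomness is that of Jin et al.~\cite{jin}. They reuse samples across subproblems in finite-sum minimization, eigenvector computation and matrix games. We know of no published lower bound for our problem that covers the range between deterministic and freely randomized methods.

Several of our tools are borrowed. The predictor is a weighted form of the halving algorithm~\cite{little}, used as in repeated games with bounded entropy~\cite{no}. Instances that memorize a sample appear in adaptive data analysis~\cite{hu} and in generalization lower bounds~\cite{akl}. Our algorithm combines the outer loop of~\cite{am}, the relative error criterion of~\cite{ss}, the fast extragradient method~\cite{lk} and two-point sampling~\cite{cg}.

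\begin{table}[t]\centering\small
\caption{Complexities of $\eps$-accuracy, with $T=\kappa\log(1/\eps)$. The last row concerns the methods of Definition~\ref{dfn:method} under the conditions of Theorem~\ref{thm:lower}.}\vskip0.15cm
\begin{tabular}{cccc}\toprule
Algorithm & SFO Complexity per Agent & Sampling Entropy & Reference\\\midrule
MC-EG & $\fO(nT)$ & $0$ & \cite{luo}\\
MC-SVRE & $\fO((n+\kappa\sqrt n)\log\frac1\eps)$ & $\fO(m(n+\kappa\sqrt n)\log(2n)\log\frac1\eps)$ & \cite{luo}\\
Algorithm~\ref{alg} & $\fO((n+\kappa\sqrt{n/m})\log\frac1\eps)$ & $\fO(T)$ & Theorem~\ref{thm:upper}\\
Lower bound & $\Omega(nT/\log(NT))$ & if $H+1\le cT/\log(NT)$ & Theorem~\ref{thm:lower}\\\bottomrule
\end{tabular}
\end{table}

\section{The Lower Bound}\label{sec:lower}

The instance is a chain of levels. Each level holds a scalar \emph{signal} and a vector of \emph{labels}. The saddle point has almost no labels, but a method can obtain the signal only together with labels.

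The labels predict the indices that the method will use. Along the chain they grow relative to the signal, and a correctly predicted component stops transmitting once they are large. A component that was not predicted can shrink a label, but the new label records more of the schedule. We first show that this can happen only a limited number of times.

\subsection{Predicting the Schedule}

Fix $N\ge8$ and a law $\pi$ with finite $H$ and $\E Q$.

\begin{lem}\label{lem:predict}
One can assign a set $B_\omega\subset[N]$ of size $\lfloor N/2\rfloor$ to every finite word $\omega$ over $[N]$ so that the following holds. Let $S$ be a schedule of length $Q$ with $\pi(S)>0$. If $(i_1,\dots,i_a)$ is a subsequence of $S$ with $i_t\notin B_{(i_1,\dots,i_{t-1})}$ for all $t\le a$, then
\[
a\le\log_2(1/\pi(S))+8Q/N.
\]
\end{lem}

We use the parameters
\begin{gather*}
A=\lfloor2H+16\,\E Q/N\rfloor+1,\qquad \lambda=1.05,\qquad \Delta=\lceil C_\star\log(N\kappa A)\rceil,\\
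k_a=(A+a)\Delta,\qquad K=k_A+\lceil\kappa\rceil,\qquad M=4NAK,\qquad \gamma=21\sqrt M\lambda^{-\Delta}.
\end{gather*}
For any universal constant $C'$, a large enough universal constant $C_\star$ gives
\begin{equation}\label{eq:param}
\lambda^{\Delta/2}\ge C'\kappa^7\sqrt M.
\end{equation}
We take $C'$ as large as the proofs require. In particular, $\gamma\le1/3$.

\paragraph{States}
The labels are indexed by the nodes of a tree of depth $A$, which we call states. A state $\tau$ of depth $|\tau|<A$ has children $(\tau,j,*)$ and $(\tau,j,l)$ for $j\in[N]$ and $l\in\{0,\dots,\bar l\}$. The number of states is polynomial in $\bar l$, so we can fix $\bar l\ge1$ such that it is at most $4^{\bar l}$.

Let $B_\tau=B_\omega$, where $\omega$ lists the indices $j$ on the path from the root $o$ to $\tau$. We say that $j$ \emph{surprises} $\tau$ if $j\notin B_\tau$. States have masses
\[
\nu_o=1,\qquad \nu_{(\tau,j,*)}=\nu_\tau/(2N),\qquad \nu_{(\tau,j,l)}=4^{-l}.
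\]
A set $\fR$ of states is \emph{light} if it contains $o$, is closed under taking parents, has total mass at most $M$, and contains only states of depth less than $A$.

\paragraph{Levels}
For $k=0,\dots,K$, let $\fT_k=\{\tau:k\le k_{|\tau|}\}$. Level $k$ has the variable $z_k=(\sigma_k,\xi_k)\in\BR\times\BR^{\fT_k}$. The even levels form $x$ and the odd levels form $y$. For $\tau\in\fT_k$ and a set $\fR$ of states, define
\[
w_{k,\tau}=\frac{\lambda^{k_{|\tau|}-k}}{20}\sqrt{\frac{\nu_\tau}M},\qquad
V_k(\fR)=\big\{(\sigma_k,\xi_k):{\rm supp}\,\xi_k\subset\fR,\ \inner{w_k}{\xi_k}=\sigma_k\big\}.
\]
We will confine the method to $V(\fR)=\prod_kV_k(\fR)$ for a light set $\fR$. Such a set misses $\fT_k$ for $k\ge k_A$, so $V_k(\fR)=\{0\}$ on these levels.

\subsection{The Links}

Fix $k<K$. In this subsection we write
\[
z=(z_k,z_{k+1}),\qquad\sigma=(\sigma_k,\sigma_{k+1}),\qquad\xi=(\xi_k,\xi_{k+1}),\qquad Z=\Norm z,\qquad r=\Norm\xi.
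\]
The links defined below are positively homogeneous of degree two, and we set them to zero at $z=0$. Primes denote derivatives along a line with direction $h$, and $h_\xi$ is the label part of $h$. Second derivatives are understood almost everywhere on the line. Put $|h|_z=\Norm{h_\xi}+(r/Z)\Norm h$. We call a function $F$ \emph{tame} if
\[
|F|\le Cr^2,\qquad|F'|\le Cr|h|_z,\qquad|F''|\le C|h|_z^2.
\]

\paragraph{A link that carries the labels}
We first replace the bilinear link $\sigma_k\sigma_{k+1}$ by one that preserves the subspaces above. For $v\in\BR^{\fT_{k+1}}$ and $B>0$, let
\[
e_B(v)=\max\big\{\inner pv-\tfrac12\Norm p^2:\ p\in\BR^{\fT_{k+1}},\ p\ge0,\ \inner{w_k}p\le B\big\}.
\]
For $u=(u_1,u_2)=(\cos\alpha,\sin\alpha)$, put
\[
v_u=u_1\,\xi_k|_{\fT_{k+1}}+\lambda u_2\,\xi_{k+1},\qquad
E_u=\frac{e_{0.8Z}(v_u)-e_{0.7Z}(v_u)}{0.1Z},\qquad S_u=\inner u\sigma+E_u.
\]
Fix a smooth $\chi\ge0$ that vanishes on $(-\infty,0.99]$ and satisfies $\int_0^{2\pi}\cos(2\alpha)\chi(\cos\alpha)\,d\alpha=1$. Define
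\[
U(z)=Z^2\int_0^{2\pi}u_1u_2\,\chi(S_u/Z)\,d\alpha,\qquad D=U-\sigma_k\sigma_{k+1}.
\]

\begin{lem}\label{lem:U}
The function $U$ is continuously differentiable and $D$ is tame. If $\fR$ is light and $z\in V_k(\fR)\times V_{k+1}(\fR)$, then $\nabla U(z)\in V_k(\fR)\times V_{k+1}(\fR)$.
\end{lem}

\paragraph{Cancelling the non-convexity}
The function $U$ is not convex-concave. We cancel $D$ in the average by using the components that surprise the states present in $z$. Fix $j$, and let $\tau\in\fT_k$ be surprised by $j$. Define
\begin{align*}
\txi_{k,\tau}&=\xi_{k,\tau}-\frac{w_{k,\tau}}{w_{k,c}}\,\xi_{k,c}&&\text{with }c=(\tau,j,*),\\
\tilde\sigma_c&=\Big(\sigma_k+\frac{\xi_{k,c}}{w_{k,c}},\ \sigma_{k+1}+\frac{\xi_{k+1,c}}{w_{k+1,c}}\Big)&&\text{for }c=(\tau,j,l).
\end{align*}
If $|\tau|=A$, the terms that involve a child are omitted. Write $\txi_\tau=(\txi_{k,\tau},\txi_{k+1,\tau})$ and $\xi_\tau=(\xi_{k,\tau},\xi_{k+1,\tau})$, with second entries zero if $\tau\notin\fT_{k+1}$. The choice of weights gives
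\begin{equation}\label{eq:small}
w_{k,\tau}/w_{k,(\tau,j,*)}\le\gamma,\qquad|\tilde\sigma_c-\sigma|\le\gamma2^l|\xi_c|\quad\text{for }c=(\tau,j,l).
\end{equation}
In particular $\sum_\tau|\txi_\tau|^2\le4r^2$.

Fix a smooth non-increasing $\zeta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Let $\vartheta_l(s)=\zeta(4^{l-1}s)-\zeta(4^ls)$ for $l<\bar l$, and $\vartheta_{\bar l}(s)=\zeta(4^{\bar l-1}s)$. These functions are non-negative and sum to one on $[0,4]$. At most three of them are positive at any point. Moreover,
\begin{equation}\label{eq:dyadic}
\vartheta_l(s)>0\ \Longrightarrow\ s<4^{2-l},\ \text{ and also }\ s>4^{-l}\text{ if }l<\bar l.
\end{equation}

Let $C_D$ be a universal constant with $|D|\le C_Dr^2$. Fix a smooth compactly supported function $\rm sat$ that equals the identity on $[-C_D,C_D]$. Let $t_0^2=c_0/\kappa$ for a small universal constant $c_0$. For $s\in\BR^2$ and $\ell\in\BR$, define
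\[
\Phi(s,\ell)={\rm sat}\left(\Big(1-\zeta\Big(\frac{1-|s|^2}{t_0^2}\Big)\Big)\frac{s_1s_2-\ell}{1-|s|^2}\right),
\]
with $\Phi=0$ for $|s|\ge1$. For $c=(\tau,j,l)$, put $a_c=|\txi_\tau|^2\vartheta_l(|\txi_\tau|^2/Z^2)$. The link of component $j$ is
\[
\Lambda_{k,j}=U+\frac N{\lceil N/2\rceil}\sum_{\tau\in\fT_k:\,j\notin B_\tau}\ \sum_{c=(\tau,j,l),\ 0\le l\le\bar l}a_c\,\Phi\Big(\frac{\tilde\sigma_c}Z,\frac U{Z^2}\Big).
\]

\begin{lem}\label{lem:link}
Each $\Lambda_{k,j}$ is continuously differentiable, with $|\Lambda_{k,j}''|\le C\Norm h^2$. The function $F_k=\frac1N\sum_j\Lambda_{k,j}-\sigma_k\sigma_{k+1}$ has zero gradient at $\xi=0$ and satisfies
\[
|F_k''|\le C\Norm{h_\xi}^2+\Norm h^2/\kappa.
\]
\end{lem}

The remaining curvature lies almost entirely in the labels, where a quadratic term can absorb it.

\subsection{Unconstrained Case}

Let $P_{k,j}=\sum_{\tau\in\fT_k:\,j\notin B_\tau}\txi_{k,\tau}^2$. Let $C_1$ and $L_0\ge2$ be universal constants, fixed in the proof of Lemma~\ref{lem:instance}. Put $\mu_0=2L_0/\kappa$, and let $q\in(0,1)$ solve $1/q-q=\mu_0$. The components are
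\begin{equation}\label{eq:instance}
\phi_j=\sum_{k=0}^K(-1)^k\Big(\frac{\mu_0}2\Norm{z_k}^2+C_1P_{k,j}\Big)+\sum_{k=0}^{K-1}(-1)^k\Lambda_{k,j}+(-1)^K\frac q2\Norm{z_K}^2-\frac1q\Big(\sigma_0+\frac{\xi_{0,o}}{w_{0,o}}\Big).
\end{equation}

\begin{lem}\label{lem:instance}
There is a universal $\kappa_0$ such that, for $\kappa\ge\kappa_0$, the functions (\ref{eq:instance}) satisfy Assumptions~\ref{asm:smooth} and~\ref{asm:scsc} with $L=L_0$ and $\mu=L_0/\kappa$. The point $z^\circ$ with $z_k^\circ=(q^k,0)$ satisfies $\Norm{z^*-z^\circ}\le q^{k_A}/4$.
\end{lem}

\begin{lem}\label{lem:confine}
If the schedule satisfies $\log_2(1/\pi(S))+8Q/N<A$, then the output vanishes on all levels $k\ge k_A$.
\end{lem}

Combining these lemmas gives our main result.

\begin{thm}\label{thm:lower}
Let $N\ge8$ and $\kappa\ge\kappa_0$, and let $\pi$ be a law with finite $H$ and $\E Q$. There is a finite-dimensional instance satisfying Assumptions~\ref{asm:smooth} and~\ref{asm:scsc}, with any prescribed value of $\Norm{z^*}>0$, on which every span method with non-adaptive sampling law $\pi$ has
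\[
\E\Norm{\hat z-z^*}^2\ge\frac1{10}\exp\Big(-\frac{CA\log(N\kappa A)}\kappa\Big)\Norm{z^*}^2.
\]
Consequently, if such a method is $\eps$-accurate on all instances and $\eps\le1/100$, then
\[
1+H+\frac{\E Q}N\ge\frac{cT}{\log(NT)},\qquad T=\kappa\log(1/\eps).
\]
\end{thm}

\begin{remark}
MC-SVRE has $\E Q/N=\fO(T/\min\{\kappa,\sqrt n\})$. If $\min\{\kappa,\sqrt n\}\ge C\log(NT)$, every method in our class that matches it needs $H=\Omega(T/\log(NT))$. A schedule determined by one shuffle per agent has $H\le N\log_2n$. For small enough $\eps$, it therefore needs $\Omega(nT/\log(NT))$ calls per agent on average.
\end{remark}

\subsection{Constrained Case}

Projecting $x$ or $y$ onto a ball centered at the origin only rescales it, so Definition~\ref{dfn:method} already allows such projections. This gives a bound for the convex-concave criterion of~\cite{luo}.

\begin{cor}\label{cor:cc}
Consider convex-concave $f$ satisfying Assumption~\ref{asm:smooth}, with $x$ and $y$ constrained to centered balls of radius $\rho$. Let $N\ge8$ and $T'=L\rho^2/\eps\ge200\kappa_0$. Suppose a span method with non-adaptive sampling, whose law depends only on $m,n,L,\rho,\eps$ and the network, always achieves $\E[f(\hat x,y^*)-f(x^*,\hat y)]\le\eps$. Then $1+H+\E Q/N\ge cT'/\log(NT')$.
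\end{cor}

\section{An Algorithm with Few Random Bits}\label{sec:upper}

Let $G\le N$ be a power of four. Split the components into $G$ groups of size at most $2N/G$, and give each group the operator $(G/N)\sum_{j\in\text{group}}g_j$. Identify the groups with the field of order $G$. A \emph{batch} $I$ of size $b\le G$ consists of the groups $\alpha+\beta\iota_1,\dots,\alpha+\beta\iota_b$, where $\iota_1,\dots,\iota_b$ are fixed distinct field elements and $\alpha,\beta$ are independent and uniform. It costs $2\log_2G$ bits. Let $g_I$ be the average of its group operators.

Drawing a fresh batch for each extragradient step would cost a logarithmic factor in bits. We avoid this by taking proximal steps that are logarithmically longer, and computing each of them from one batch. Reusing a batch for $\ell$ steps amplifies its error by $e^{\fO(\ell)}$, which its size can absorb.

Let $s$ be the largest power of two with $s\le\min\{\sqrt N,\kappa\}$, and set
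\[
G=s^2,\quad\ell=\max\Big\{\frac13,\Big\lfloor\frac{\log_2s}{212}\Big\rfloor\Big\},\quad\eta=\frac\ell{2L},\quad J=\Big\lceil\frac s\ell\Big\rceil,\quad p=\frac1J,\quad b=\lceil4\ell^2J\rceil.
\]
For $s\ge2$ we have $b\le G$ and $b=\fO(\ell s)$. The subroutine FEG is recalled in Lemma~\ref{lem:feg}.

\begin{algorithm}[t]
\caption{One stage of variance reduced extragradient with batch reuse}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $z_0$ is the input, $w=z_0$, $t=0$.
\FOR{each of $\lceil4\kappa/s\rceil$ epochs}
\STATE Compute $g(w)$.
\FOR{each of $J$ steps}
\STATE Draw independent batches $I,I',I''$ of sizes $b,s,b$.
\STATE $z_t'=(1-p)z_t+pw$, \quad $v_t=g(w)+g_I(z_t')-g_I(w)$
\STATE If $\ell=1/3$, set $z_{t+1/2}=z_t'-\eta v_t$. Otherwise obtain $z_{t+1/2}$ by $32\ell$ steps of FEG with parameter $2\ell$, started at $z_t'$, on the operator $\hat\Psi(z)=z-z_t'+\eta(v_t+g_{I'}(z)-g_{I'}(z_t'))$.
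\STATE $z_{t+1}=z_t'-\eta\big(g(w)+g_{I''}(z_{t+1/2})-g_{I''}(w)\big)$, \quad $t\leftarrow t+1$
\ENDFOR
\STATE Replace $w$ by the average of the $J$ points $z_t$ at which the steps of this epoch began.
\ENDFOR
\STATE \textbf{Output:} the average of all points $z_{t+1/2}$.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:inner}
Suppose Assumptions~\ref{asm:smooth} and~\ref{asm:scsc} hold, and let $\Psi(z)=z-z_t'+\eta(v_t+g(z)-g(z_t'))$. Conditionally on $z_t'$ and $v_t$, we have $\E\Norm{\Psi(z_{t+1/2})}^2\le\frac19\E\Norm{z_{t+1/2}-z_t'}^2$.
\end{lem}

\begin{thm}\label{thm:upper}
Suppose Assumptions~\ref{asm:smooth} and~\ref{asm:scsc} hold, $N\ge4$, $\kappa\ge2$ and $\eps\le1/2$. Then $\lceil\log_2(1/\eps)\rceil$ successive stages of Algorithm~\ref{alg} form an $\eps$-accurate span method with non-adaptive sampling. It uses $\fO(T)$ random bits in total, $\fO((n+\kappa\sqrt{n/m})\log(1/\eps))$ expected SFO calls on each agent, and $\fO(T)$ network-wide sums.
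\end{thm}

Each sum can be formed and broadcast along a spanning tree, in a number of rounds proportional to the network diameter. Our last result shows that Theorem~\ref{thm:lower} depends on the components not being convex-concave.

\begin{prop}\label{prop:cc}
Suppose Assumptions~\ref{asm:smooth} and~\ref{asm:scsc} hold, every $\phi_j$ is convex-concave, $N\ge1024\kappa^3$ and $\eps\le1/2$. Then a span method with non-adaptive sampling is $\eps$-accurate with $\fO(\log(2\kappa)\log(1/\eps))$ random bits and $\fO(n\log(1/\eps))$ expected SFO calls on each agent.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

For span methods with non-adaptive sampling, we have determined up to one logarithmic factor the entropy at which variance reduction begins to help when only the average is convex-concave. Our lower bound does not cover indices chosen from the oracle answers, or queries outside the spans. The dimension of our instance is exponential in $A$, so less randomness may suffice in moderate dimension. These cases and the remaining logarithmic factor are open. We have not optimized the constants, which are large.

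\appendix
\bigskip\noindent
Appendix~\ref{app:useful} collects auxiliary facts. Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:upper} proves the upper bounds.

\section{Some Useful Lemmas}\label{app:useful}

\begin{lem}\label{lem:env}
The functions $e_B$ have the following properties.
\begin{enumerate}
\item[(a)] $e_B(v)=B^2e_1(v/B)$ and $0\le e_1(v)\le\Norm v^2/2$. The gradient of $e_1$ is $1$-Lipschitz and vanishes at zero.
\item[(b)] The vector $p=\nabla e_B(v)$ has ${\rm supp}\,p\subset{\rm supp}\,v$. If $\inner{w_k}v\ge B$, then $\inner{w_k}p=B$.
\item[(c)] If $B_1<B_2$, then $0\le\dfrac{e_{B_2}(v)-e_{B_1}(v)}{B_2-B_1}\le\dfrac{\Norm v^2}{2(B_1+B_2)}$.
\end{enumerate}
\end{lem}
\begin{proof}
The gradient of $e_B$ is the maximizer, which is the projection of $v$ onto the feasible set. This gives (a). By the optimality conditions, the projection is $(v-\beta w_k)_+$ for some $\beta\ge0$, and $\beta=0$ unless the constraint $\inner{w_k}p\le B$ is tight. Since $\inner{w_k}{v_+}\ge\inner{w_k}v$, this gives (b).

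For (c), let $p$ be the maximizer for $B_2$ and let $\theta=B_1/B_2$. The vector $\theta p$ is feasible for $B_1$, so
\[
0\le e_{B_2}(v)-e_{B_1}(v)\le(1-\theta)\Big(\inner pv-\frac{1+\theta}2\Norm p^2\Big)\le\frac{(1-\theta)\Norm v^2}{2(1+\theta)}.\qedhere
\]
\end{proof}

\begin{lem}[{\cite[Theorem 4.1 with $\rho=0$]{lk}}]\label{lem:feg}
Let $\Psi$ be monotone and $\Lambda$-Lipschitz, with a zero $u^*$. FEG with parameter $\Lambda$ is the iteration
\[
u_{i+1/2}=u_i+\frac{u_0-u_i}{i+1}-\frac i{i+1}\cdot\frac{\Psi(u_i)}\Lambda,\qquad u_{i+1}=u_i+\frac{u_0-u_i}{i+1}-\frac{\Psi(u_{i+1/2})}\Lambda.
\]
It satisfies $\Norm{\Psi(u_i)}\le2\Lambda\Norm{u_0-u^*}/i$ for all $i\ge1$.
\end{lem}

\begin{lem}\label{lem:batch}
For a batch $I$ of size $b$, the operator $g_I$ is $2L$-Lipschitz and unbiased for $g$. For fixed $z,z'$,
\[
\E\Norm{g_I(z)-g_I(z')-g(z)+g(z')}^2\le4L^2\Norm{z-z'}^2/b.
\]
\end{lem}
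\begin{proof}
The group operators are $2L$-Lipschitz and average to $g$. The $b$ groups of a batch are uniform and pairwise independent, so their variances add.
\end{proof}

\section{The Proof Details for Section~\ref{sec:lower}}\label{app:lower}

The derivative bounds in Lemmas~\ref{lem:U} and~\ref{lem:link} are invariant under scaling of $z$, so we verify them at points with $Z=1$. Homogeneity also shows that the gradients extend continuously by zero to $z=0$.

\subsection{The Proof of Lemma~\ref{lem:predict}}

Draw a schedule from $\pi$ and keep each of its entries independently with probability $p=4/N\le1/2$. Let $\Pi(\omega)$ be the probability that the kept sequence begins with $\omega$. Then $\sum_j\Pi(\omega j)\le\Pi(\omega)$. Let $B_\omega$ consist of $\lfloor N/2\rfloor$ indices with the largest values of $\Pi(\omega j)$. Every $j\notin B_\omega$ has $\Pi(\omega j)\le(2/N)\Pi(\omega)$. Using $1-p\ge4^{-p}$, we obtain
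\[
(2/N)^a\ge\Pi(i_1,\dots,i_a)\ge\pi(S)\,p^a(1-p)^Q\ge\pi(S)\,(4/N)^a\,2^{-8Q/N}.
\]
Taking logarithms proves the claim.\qed

\subsection{The Proof of Lemma~\ref{lem:U}}

\paragraph{Tameness}
Call a function $G$ \emph{regular} if $|G|\le C$, $|G'|\le C\Norm h$ and $|G''|\le C\Norm h^2$ at $Z=1$. We have $r\Norm h\le|h|_z\le2\Norm h$. Hence tame functions are regular, and the product of a tame function and a regular function is tame. The function $r^2$ is tame.

For $\beta\in\{0.7,0.8\}$, the vector $\hat v=v_u/(\beta Z)$ satisfies
\[
\Norm{\hat v}\le Cr,\qquad\Norm{\hat v'}\le C|h|_z,\qquad\Norm{\hat v''}\le C|h|_z\Norm h.
\]
Lemma~\ref{lem:env}(a) gives $|e_1(\hat v)'|\le\Norm{\hat v}\Norm{\hat v'}$ and $|e_1(\hat v)''|\le\Norm{\hat v'}^2+\Norm{\hat v}\Norm{\hat v''}$, so $e_1(\hat v)$ is tame. Since $E_u$ is a fixed linear combination of the two functions $Ze_1(\hat v)$, it is tame uniformly in $u$. It follows that $U$ and $D$ are regular. This proves that $D$ is tame where $r\ge1/2$.

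Now let $r\le1/2$, so that $|\sigma|\ge1/2$. We have $Z^2\chi(S_u/Z)=G_u(\sigma,r^2,E_u)$ for the smooth function
\[
G_u(\sigma,\varrho,e)=(|\sigma|^2+\varrho)\,\chi\bigg(\frac{\inner u\sigma+e}{\sqrt{|\sigma|^2+\varrho}}\bigg).
\]
By the fundamental theorem of calculus, $G_u(\sigma,r^2,E_u)-G_u(\sigma,0,0)=r^2G^{(1)}+E_uG^{(2)}$. Here $G^{(1)}$ and $G^{(2)}$ are fixed smooth functions of $(u,\sigma,r^2,E_u)$, evaluated on a fixed compact set. They are regular, so the difference is tame. Finally, write $\sigma=|\sigma|(\cos\beta,\sin\beta)$. Then
\[
\int_0^{2\pi}u_1u_2\,G_u(\sigma,0,0)\,d\alpha=\frac{|\sigma|^2}2\int_0^{2\pi}\sin(2\alpha+2\beta)\chi(\cos\alpha)\,d\alpha=\frac{|\sigma|^2}2\sin2\beta=\sigma_k\sigma_{k+1}.
\]
Thus $D$ is an integral of uniformly tame functions.

\paragraph{Invariance}
Let $z\in V:=V_k(\fR)\times V_{k+1}(\fR)$ with $Z=1$. The gradient of $Z^2\chi(S_u/Z)$ is a linear combination of $z$ and $\nabla S_u$, and it vanishes unless $S_u>0.99$. It suffices to show that $\nabla S_u\in V$ in that case.

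Put $\theta=\inner u\sigma$, so that $r^2\le1-\theta^2\le2(1-\theta)$. Lemma~\ref{lem:env}(c) and $\Norm{v_u}\le\lambda r$ give
\[
E_u\le\lambda^2r^2/3\le\tfrac34(1-\theta).
\]
Hence $0.01>1-S_u\ge(1-\theta)/4$, that is, $\theta>0.96$.

A state $\tau\in\fT_k\setminus\fT_{k+1}$ has $k_{|\tau|}=k$. Since $\fR$ is light, the restriction of $w_k$ to such states of $\fR$ has norm at most $1/20$. On $\fT_{k+1}$ we have $w_k=\lambda w_{k+1}$. Therefore
\[
\inner{w_k}{v_u}\ge u_1\sigma_k+\lambda^2u_2\sigma_{k+1}-\tfrac1{20}\ge0.96-(\lambda^2-1)-0.05>0.8.
\]
By Lemma~\ref{lem:env}(b), the vector $p=10(\nabla e_{0.8}(v_u)-\nabla e_{0.7}(v_u))$ is supported on $\fR\cap\fT_{k+1}$ and satisfies $\inner{w_k}p=1$. The dependence of $S_u$ on $Z$ contributes a multiple of $z$ to $\nabla S_u$. The rest of $\nabla S_u$ equals $u_1(1,p)$ on level $k$ and $u_2(1,\lambda p)$ on level $k+1$. Since $\inner{w_{k+1}}{\lambda p}=1$, it lies in $V$.\qed

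\subsection{The Proof of Lemma~\ref{lem:link}}

All sums over $\tau$ below run over the states of $\fT_k$ surprised by $j$. Put
\[
r_j^2=\sum_\tau|\xi_\tau|^2,\qquad\psi=1-\zeta\Big(\frac{r^2}{t_0^2Z^2}\Big),\qquad\Phi_0=\Phi\Big(\frac\sigma Z,\frac U{Z^2}\Big),\qquad\Gamma_c=\Phi\Big(\frac{\tilde\sigma_c}Z,\frac U{Z^2}\Big)-\Phi_0.
\]
Since $|D|\le C_Dr^2$, we have $\Phi_0=-\psi D/r^2$. Since $\sum_la_{(\tau,j,l)}=|\txi_\tau|^2$, we can write
\begin{equation}\label{eq:split}
\Lambda_{k,j}=U+\frac N{\lceil N/2\rceil}\bigg(-\frac{r_j^2}{r^2}\psi D+\Big(\sum_\tau|\txi_\tau|^2-r_j^2\Big)\Phi_0+\sum_ca_c\Gamma_c\bigg).
\end{equation}
We estimate the three terms in the bracket.

\paragraph{The first term}
The functions $r_j^2/r^2$ and $\psi$ are bounded by one. Their first derivatives are at most $C|h|_z/r$ and their second derivatives are at most $C|h|_z^2/r^2$, with $C$ independent of $t_0$. Multiplication by them preserves tameness, so the first term is tame.

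Each state is surprised by exactly $\lceil N/2\rceil$ indices. Hence the average over $j$ of $U$ and this term, with its prefactor, is
\[
U-\psi D=\sigma_k\sigma_{k+1}+(1-\psi)D.
\]
The function $(1-\psi)D$ is tame and vanishes for $r\ge2t_0Z$. Its second derivative is therefore at most $C\Norm{h_\xi}^2+Ct_0^2\Norm h^2$ in absolute value.

\paragraph{The second term}
For bounded $\ell$, the partial derivatives of $\Phi$ up to order three are at most $Ct_0^{-12}$. Also, $\Phi$ vanishes for $|s|\ge1$, and $U/Z^2$ is regular. Consider
\[
G(d,z)=\Phi\big((\sigma+d)/Z,\,U/Z^2\big),\qquad d\in\BR^2.
\]
There is a number $P\le Ct_0^{-12}$ such that, at $Z=1$, the function $G$ and its first two derivatives are bounded by $P$ and are $P$-Lipschitz in $d$. This uses only two derivatives of $U$.

By (\ref{eq:small}), the quadratic form $\sum_\tau|\txi_\tau|^2-r_j^2$ has norm at most $3\gamma$. As $\Phi_0=G(0,z)$, the second term has second derivative at most $CP\gamma\Norm h^2$ in absolute value.

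\paragraph{The third term}
Let $c=(\tau,j,l)$ and $d_c=\tilde\sigma_c-\sigma$. Then $d_c$ and $\txi_\tau$ are linear in $z$, and $\Gamma_c=G(d_c,z)-G(0,z)$. This is zero if $|\tau|=A$. Since $\rm sat$ is bounded,
\[
|\Gamma_c|\le\min\{C,P|d_c|\},\quad|\Gamma_c'|\le P(|d_c|\Norm h+|d_c'|),\quad|\Gamma_c''|\le CP(|d_c|\Norm h^2+|d_c'|\Norm h+|d_c'|^2).
\]
The bounds $|s^i\vartheta_l^{(i)}(s)|\le C$ for $i\le2$ give
\[
a_c\le|\txi_\tau|^2,\qquad|a_c'|\le C|\txi_\tau|\big(|\txi_\tau'|+|\txi_\tau|\Norm h\big),\qquad|a_c''|\le C\big(|\txi_\tau'|^2+|\txi_\tau|^2\Norm h^2\big).
\]
On the support of $a_c$, we have $|\txi_\tau|\le4\cdot2^{-l}$ by (\ref{eq:dyadic}). Together with (\ref{eq:small}), this gives
\[
|\txi_\tau||d_c|\le4\gamma|\xi_c|,\qquad|\txi_\tau||d_c'|\le4\gamma|\xi_c'|.
\]
Put $\alpha_\tau=|\txi_\tau'|+|\txi_\tau|\Norm h$ and $\beta_c=|\xi_c'|+|\xi_c|\Norm h$. The product rule now yields
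\[
|(a_c\Gamma_c)''|\le C|\txi_\tau'|^2+CP\gamma(\alpha_\tau\beta_c+\beta_c^2).
\]
For each $\tau$, only a bounded number of values $l$ contribute at a given point. We also have $\sum_\tau|\txi_\tau'|^2\le4\Norm{h_\xi}^2$ and $\sum_\tau\alpha_\tau^2+\sum_c\beta_c^2\le C\Norm h^2$. By the Cauchy--Schwarz inequality, the third term has second derivative at most $C\Norm{h_\xi}^2+CP\gamma\Norm h^2$ in absolute value.

\paragraph{Combining the terms}
We have shown that
\[
|\Lambda_{k,j}''|\le C(1+P\gamma)\Norm h^2,\qquad|F_k''|\le C\Norm{h_\xi}^2+C(t_0^2+P\gamma)\Norm h^2,
\]
where $C$ does not depend on $t_0$. Choose $c_0$ so that $Ct_0^2\le1/(2\kappa)$. Then $P=\fO(\kappa^6)$, and (\ref{eq:param}) gives $CP\gamma\le1/(2\kappa)$. Finally, $D$ and all $a_c$ vanish with their gradients at $\xi=0$, so $\nabla F_k=0$ there.\qed

\subsection{The Proof of Lemma~\ref{lem:instance}}

By (\ref{eq:small}) and the inequality $(a-b)^2\ge a^2/2-b^2$, the quadratic forms $P_{k,j}$ satisfy
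\[
0\le P_{k,j}\le4\Norm{\xi_k}^2,\qquad\frac1N\sum_jP_{k,j}\ge\Big(\frac14-\gamma^2\Big)\Norm{\xi_k}^2\ge\frac18\Norm{\xi_k}^2.
\]
Let $C$ be the constant of Lemma~\ref{lem:link}, and set $C_1=8C$ and $L_0=2+2C+8C_1$. Choose $\kappa_0$ so that $\mu_0\le\frac12\log\lambda$ for $\kappa\ge\kappa_0$. Since $\mu_0=2\sinh(\log(1/q))$, this gives $q^2\ge e^{-\mu_0}\ge\lambda^{-1/2}$.

Each level occurs in at most two links, so $|\phi_j''|\le L_0\Norm h^2$ along every line. Thus $\frac{L_0}2\Norm z^2\pm\phi_j$ are both convex, which means that $\nabla\phi_j$ is $L_0$-Lipschitz.

Along a direction $h$ supported on the even levels, each product $\sigma_k\sigma_{k+1}$ is affine. Hence
\[
f''\ge\mu_0\Norm h^2+\Big(\frac{C_1}4-2C\Big)\Norm{h_\xi}^2-\frac2\kappa\Norm h^2\ge\frac{L_0}\kappa\Norm h^2.
\]
The same bound holds for $-f''$ on the odd levels. This proves Assumption~\ref{asm:scsc}.

At $z^\circ$, all $F_k$ and $P_{k,j}$ have zero gradient. For every $k$, including $k=0$ and $k=K$,
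\[
\partial f/\partial\sigma_k=(-1)^k(\mu_0q^k+q^{k+1}-q^{k-1})=0.
\]
The only non-zero entry of $g(z^\circ)$ is therefore the entry of $\xi_{0,o}$, of size $1/(qw_{0,o})$. Strong monotonicity and (\ref{eq:param}) give
\[
\Norm{z^*-z^\circ}\le\frac\kappa{L_0}\cdot\frac{20\sqrt M}q\lambda^{-A\Delta}\le\frac14\lambda^{-A\Delta/2}\le\frac14q^{2A\Delta}=\frac14q^{k_A}.\qquad\qed
\]

\subsection{The Proof of Lemma~\ref{lem:confine}}

Let $\fR_0=\{o\}$. At call $t$, with index $j=j_t$, form $\fR_t$ from $\fR_{t-1}$ as follows. For each $\tau\in\fR_{t-1}$ surprised by $j$, add the child $(\tau,j,*)$. Also add every child $c=(\tau,j,l)$ for which $a_c>0$ in some link at the query point.

\paragraph{The sets $\fR_t$ are light}
They are closed under taking parents. The word of each of their states is a subsequence of $S$ as in Lemma~\ref{lem:predict}, so its length is less than $A$.

For the mass, consider one call and one link. By (\ref{eq:dyadic}), the added children with $l<\bar l$ have total mass at most $3\sum_\tau|\txi_\tau|^2/Z^2\le12$. Those with $l=\bar l$ have total mass at most one, by the choice of $\bar l$. Since $Q<NA/8$, the root and the numbered children have total mass at most $1+13KQ\le2NAK$. The starred children of any state together have at most half of its mass. The total mass is therefore at most $4NAK=M$.

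\paragraph{The memories stay in $V(\fR_t)$}
The subspace $V(\fR_t)$ is a product over levels, so it contains the $x$-part and the $y$-part of each of its elements. By induction, it suffices to show that $\nabla\phi_j(z)\in V(\fR_t)$ at the query point $z\in V(\fR_{t-1})$. We check the terms of (\ref{eq:instance}) in turn.
\begin{itemize}
\item The gradients of the terms $\Norm{z_k}^2$ and of the linear term lie in $V(\fR_{t-1})$. So does $\nabla U$ in every link, by Lemma~\ref{lem:U}.
\item Suppose $\txi_{k,\tau}\ne0$ on some level. Then $\tau$ or its child $(\tau,j,*)$ belongs to $\fR_{t-1}$. In both cases $\tau\in\fR_{t-1}$, so $(\tau,j,*)\in\fR_t$. On every level, the gradient of $\txi_{k,\tau}$ has zero signal, and its label part is orthogonal to $w_k$. It therefore lies in $V(\fR_t)$. This covers $P_{k,j}$.
\item Consider a term $a_c\Phi(\tilde\sigma_c/Z,U/Z^2)$. If $a_c=0$, its gradient vanishes, because $a_c$ is non-negative and differentiable. If $a_c>0$, then $\txi_\tau\ne0$, so the previous item applies and $c\in\fR_t$. The gradient of the term is a linear combination of the gradients of $Z$, $U$ and the entries of $\txi_\tau$ and $\tilde\sigma_c$. The gradient of $\sigma_k+\xi_{k,c}/w_{k,c}$ lies in $V_k(\fR_t)$, and the same holds on level $k+1$.
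\end{itemize}
Thus the output lies in $V(\fR_Q)$, and $V_k(\fR_Q)=\{0\}$ for $k\ge k_A$.\qed

\subsection{The Proof of Theorem~\ref{thm:lower}}

The non-negative variable $\log_2(1/\pi(S))+8Q/N$ has mean less than $A/2$. By Markov's inequality, Lemma~\ref{lem:confine} applies with probability at least $1/2$.

Since $1-q^2=q\mu_0\ge\mu_0/2$, we have $q^{2\lceil\kappa\rceil}\le e^{-L_0}\le1/4$. Hence
\[
\sum_{k=k_A}^Kq^{2k}\ge\frac34\cdot\frac{q^{2k_A}}{1-q^2}\ge\frac34q^{2k_A}\Norm{z^\circ}^2.
\]
Lemma~\ref{lem:instance} and $\Norm{z^\circ}\ge1$ give $\Norm{z^*}\le\frac54\Norm{z^\circ}$. On the event above they also give
\[
\Norm{\hat z-z^*}\ge\Big(\frac{\sqrt3}2-\frac14\Big)q^{k_A}\Norm{z^\circ}\ge0.48\,q^{k_A}\Norm{z^*}.
\]
Thus $\E\Norm{\hat z-z^*}^2\ge\frac1{10}q^{2k_A}\Norm{z^*}^2$, where $q^{2k_A}\ge\exp(-4L_0A\Delta/\kappa)$. This is the first claim for $L=L_0$. Replacing $\phi_j(z)$ by $(L/L_0)\beta^2\phi_j(z/\beta)$ with $\beta>0$ gives any prescribed $L$ and $\Norm{z^*}$, and it preserves $\kappa$ and the subspaces.

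Now suppose the method is $\eps$-accurate with $\eps\le1/100$. The first claim gives $A\log(N\kappa A)\ge cT$. Either $A>T$, or $\log(N\kappa A)\le2\log(NT)$. In both cases $A\ge cT/\log(NT)$. The second claim follows from $A\le16(1+H+\E Q/N)$.\qed

\subsection{The Proof of Corollary~\ref{cor:cc}}

Take the instance of Theorem~\ref{thm:lower} with $\mu=200\eps/\rho^2$ and $\Norm{z^*}=\rho$. Its condition number is $T'/200\ge\kappa_0$. The point $z^*$ is feasible, so it is also the constrained saddle point. We have $f(\hat x,y^*)-f(x^*,\hat y)\ge\frac\mu2\Norm{\hat z-z^*}^2$. The assumed guarantee therefore gives $\E\Norm{\hat z-z^*}^2\le\Norm{z^*}^2/100$. The last paragraph of the preceding proof now applies with relative accuracy $1/100$.\qed

\section{The Proof Details for Section~\ref{sec:upper}}\label{app:upper}

We write $\Norm X_2=(\E\Norm X^2)^{1/2}$ for a random vector $X$.

\subsection{The Proof of Lemma~\ref{lem:inner}}

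If $\ell=1/3$, then $\Psi(z_{t+1/2})=\eta(g(z_{t+1/2})-g(z_t'))$ and $\eta L=1/6$, which proves the claim.

Now let $\ell\ge1$ and $k=32\ell$. Both $\Psi$ and $\hat\Psi$ are $2\ell$-Lipschitz, and $\Psi$ is $1$-strongly monotone. Let $u^*$ be its zero and $R=\Norm{u^*-z_t'}$. Let $u_i$ and $\hat u_i$ be the FEG iterates for $\Psi$ and $\hat\Psi$. Lemma~\ref{lem:feg} gives $\Norm{\Psi(u_k)}\le R/8$.

Put $d_i=\Norm{u_i-z_t'}$. Since $\Norm{\Psi(u)}/(2\ell)\le\Norm{u-z_t'}+R$, we have
\[
d_{i+1/2}\le2d_i+R,\qquad d_{i+1}\le3d_i+2R.
\]
All these distances up to index $k$ are therefore at most $3^kR$. The points $u_i$ and $u_{i+1/2}$ do not depend on $I'$. At each of them, Lemma~\ref{lem:batch} gives $\|\hat\Psi-\Psi\|_2/(2\ell)\le\delta:=3^kR/\sqrt s$. The errors $e_i=\Norm{\hat u_i-u_i}_2$ thus satisfy
\[
e_{i+1/2}\le2e_i+\delta,\qquad e_{i+1}\le3e_i+2\delta,
\]
so $e_k\le9^kR/\sqrt s$. Since $\sqrt s\ge2^{106\ell}\ge16\ell\,9^{32\ell}$, we obtain
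\[
\Norm{\Psi(\hat u_k)}_2\le R/8+2\ell e_k\le R/4.
\]
Strong monotonicity gives $R\le\Norm{\hat u_k-z_t'}_2+\Norm{\Psi(\hat u_k)}_2$. Hence $\Norm{\Psi(\hat u_k)}_2\le\frac13\Norm{\hat u_k-z_t'}_2$.\qed

\subsection{The Proof of Theorem~\ref{thm:upper}}

Condition on $z_t$ and $w$. Write $u=z_{t+1/2}$ and $z_{t+1}=z_t'-\eta\hat v$, so that $\hat v$ has conditional mean $g(u)$ given $I$ and $I'$. We have the identity
\[
\Norm{z_{t+1}-z^*}^2=\Norm{z_t'-z^*}^2-\Norm{z_t'-u}^2+\Norm{z_{t+1}-u}^2-2\eta\inner{\hat v}{u-z^*}.
\]
Note that $z_t'-u-\eta g(u)=-\Psi(u)+\eta(v_t-g(z_t'))$ and $4L^2\eta^2/b\le p/4$. Lemmas~\ref{lem:inner} and~\ref{lem:batch} give
\begin{align*}
\E\Norm{z_{t+1}-u}^2&\le\frac29\E\Norm{u-z_t'}^2+\frac p2\Norm{z_t'-w}^2+\frac p4\E\Norm{u-w}^2\\
&\le\E\Norm{u-z_t'}^2+p\Norm{z_t'-w}^2.
\end{align*}
Moreover, $\Norm{z_t'-w}=(1-p)\Norm{z_t-w}$ and
\[
\Norm{z_t'-z^*}^2=(1-p)\Norm{z_t-z^*}^2+p\Norm{w-z^*}^2-p(1-p)\Norm{z_t-w}^2.
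\]
Combining these relations with strong monotonicity yields
\[
\E\Norm{z_{t+1}-z^*}^2+2\eta\mu\,\E\Norm{z_{t+1/2}-z^*}^2\le(1-p)\Norm{z_t-z^*}^2+p\Norm{w-z^*}^2.
\]
Sum this over an epoch, use $pJ=1$, and apply Jensen's inequality to the new $w$. The expectation of $\Norm{z_t-z^*}^2+\Norm{w-z^*}^2$ decreases during the epoch by at least $2\eta\mu\sum_t\E\Norm{z_{t+1/2}-z^*}^2$. A stage has between $4\kappa/\ell$ and $10\kappa/\ell$ steps, and $\eta\mu=\ell/(2\kappa)$. By Jensen's inequality, its output has expected squared error at most $\frac12\Norm{z_0-z^*}^2$. This proves $\eps$-accuracy.

It remains to count the cost of a stage.
\begin{itemize}
\item There are $\fO(\kappa/s)$ full gradients, and each step evaluates $\fO(\ell s)$ group operators. Every sampled group is uniform among the $s^2$ groups. Each component is thus called $\fO(\kappa/s)$ times in expectation. Since $s\ge\frac12\min\{\sqrt N,\kappa\}$, each agent makes $\fO(n+\kappa\sqrt{n/m})$ calls.
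\item Each step uses $12\log_2s=\fO(\ell)$ random bits and $\fO(\ell)$ network-wide sums. A stage uses $\fO(\kappa)$ of each.
\end{itemize}
The schedule is a function of the random bits alone, and all iterates are linear combinations of oracle answers.\qed

\subsection{The Proof of Proposition~\ref{prop:cc}}

Let $G$ be a power of four in $[256\kappa^3,1024\kappa^3)$ and let $b=\lceil256\kappa^2\rceil$. Given a point $w$, compute $g(w)$ and draw one batch $I$ of size $b$. Run $\lceil54\kappa\rceil$ steps of FEG with parameter $3L$, starting from $w$, on
\[
\hat\Psi(z)=g(w)+g_I(z)-g_I(w)+\mu(z-w).
\]
The components are convex-concave, so $\hat\Psi$ is $\mu$-strongly monotone for every batch. Let $\hat u$ be its zero, let $u$ be the zero of $g(z)+\mu(z-w)$, and put $R=\Norm{w-z^*}$.

Strong monotonicity of $g$ gives $\inner{w-u}{u-z^*}\ge\Norm{u-z^*}^2$. Hence $\Norm{u-z^*}\le R/2$ and $\Norm{u-w}\le R$. Lemma~\ref{lem:batch} then gives
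\[
\Norm{\hat u-u}_2\le\|\hat\Psi(u)\|_2/\mu\le R/8.
\]
By Lemma~\ref{lem:feg}, the FEG output $w^+$ satisfies $\Norm{w^+-\hat u}_2\le\frac19\Norm{w-\hat u}_2\le R/8$. Therefore $\Norm{w^+-z^*}_2\le3R/4$.

This procedure uses $\fO(\log(2\kappa))$ bits and calls each component $\fO(1+\kappa b/G)=\fO(1)$ times in expectation. Repeating it $\fO(\log(1/\eps))$ times proves the claim.\qed

\end{document}
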